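# From Separate to Joint: How Far a Tractable Convex Penalty Can Protect the Consensus from Biased Users

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized attribute learning splits each user's weights into a common factor, an attribute factor and a user bias, and fits all three by penalized least squares. When a fraction $\epsilon$ of the users is biased, the usual group Lasso penalty lets them move the consensus by about $\epsilon\sqrt d$ noise units in dimension $d$. We study how far a better convex penalty can reduce this error in polynomial time, assuming Gaussian noise, well-conditioned user designs and $\epsilon$ below a constant. We construct a norm, independent of the labels, that reduces it to $O(\sqrt\epsilon\log^{3/2}d)$ with a nearly linear number of users per attribute, whatever labels the biased users give. For each fixed multiple $q$ of four, a second norm attains $O(\epsilon^{1-1/q}\log^{3/q}d)$ with about $d^{q/2}$ users. We then show that every accurate convex penalty solves a certification problem. Under a hardness assumption for non-Gaussian component analysis, it follows that both rates are optimal, up to the logarithms, among polynomial-time convex penalties. This lower bound concerns the prediction error on unbiased users, with an unrestricted consensus, $d^{q/2+1/4}$ users (where $q=2$ for the first norm) and $\epsilon=d^{-a}$, $0<a<1/8$.

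## 1 Introduction

Annotators of visual attributes mostly agree, but some follow criteria of their own. Yang et al. (2018) model this by writing the weights of user $j$ on attribute $i$ as $\theta+p^{(i)}+u^{(i,j)}$. Building on Chen, Zhou and Ye (2011) and Gong, Ye and Zhang (2012), they penalize the biases by $\sum\|u^{(i,j)}\|$ and solve one convex program. Their error bounds grow with $\sqrt d$.

The penalty itself has this defect. To suppress the noise of an ordinary user, its weight must be of order $\sqrt d$. Each biased user can then pull on the consensus with a force of that order, and all can pull in the same direction. This raises two questions: 1) can a tractable convex penalty avoid the loss, and 2) if so, how accurate can it be?

For 1), the guarantees of Duan and Wang (2023) for penalized multi-task learning also contain the term $\epsilon\sqrt d$. The closest work is Tian, Li and Avella Medina (2026). They ask whether the gap is inherent in regularization, prove a dimension-dependent barrier for broad classes of regularizers, and turn to filtering instead. Outside penalized least squares, the loss can be avoided by recursive dimension halving (Lai, Rao and Vempala 2016), by filtering (Diakonikolas et al. 2017), or by convex programs built from the data (Depersin and Lecué 2021). Sum-of-squares programs of the latter kind attain the rate $\epsilon^{1-1/q}$ (Hopkins and Li 2018; Kothari, Steinhardt and Steurer 2018). We know of no published polynomial-time convex penalty that is chosen before the labels are seen and avoids a polynomial loss in $d$.

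For 2), Steinhardt, Charikar and Valiant (2018) call a sample *resilient* if all its large subsets have nearly the same mean. Hopkins and Li (2019) give evidence that certifying resilience is hard. That does not constrain general estimators in our Gaussian model, where filtering attains $\epsilon\sqrt{\log(1/\epsilon)}$. We show that it does constrain convex penalties.

Our contributions are the following.

- We add one tractable norm to the objective of Yang et al. For Gaussian noise, well-conditioned designs, small $\epsilon$ and sufficiently many users, it makes the effect of arbitrary biased users on the consensus polylogarithmic in $d$. The basic norm is a sum of low-rank plus column-sparse norms (Chen, Zhou and Ye 2011; Xu, Caramanis and Sanghavi 2012) at geometrically spaced scales. It can be viewed as a convex form of dimension halving.
- We give a reduction from non-Gaussian component analysis to fitting with any sufficiently accurate convex penalty. Under a hardness assumption, it matches our upper bounds up to logarithms in the regime of Theorem 2.

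## 2 Methodology

We first state the model and the penalty. We then discuss computation and give the upper and lower bounds. All proofs are in the Appendix.

### 2.1 Notations

The Euclidean, Frobenius, operator and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{op}$ and $\|\cdot\|_*$. The sum of the row norms of $P$ is $\|P\|_{1,2}$. The $j$th column of a matrix $Z$ is $Z_j$, except that the columns of $U$ and $W$ are written $u_j$ and $w_j$. The orthogonal projection onto a subspace $F$ is $\Pi_F$. We identify $x^{\otimes\ell}$ with a vector in $\mathbb R^{d^\ell}$.

### 2.2 Model Formulation

There are $n_a$ attributes with $m$ users each. User $(i,j)$ has a fixed design $X^{(i,j)}$ with $d$ columns and Gram matrix $A^{(i,j)}=X^{(i,j)\top}X^{(i,j)}$. The *consensus* on attribute $i$ is $c^{(i)}=\theta+p^{(i)}$, with true value $c_*^{(i)}$. Without personal bias, the labels would be

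$$y_0^{(i,j)}=X^{(i,j)}c_*^{(i)}+\delta^{(i,j)},\qquad \delta^{(i,j)}\sim N(0,\sigma^2I)\ \text{independently}.$$

For each attribute, at most $\epsilon m$ *biased* users report arbitrary labels. Both these users and their labels may be chosen after the noise is seen. The other users are *conforming* and report $y_0^{(i,j)}$. This includes the model of Yang et al., where a biased user reports $y_0^{(i,j)}+X^{(i,j)}u_*^{(i,j)}$.

Let $U^{(i)}\in\mathbb R^{d\times m}$ collect the biases on attribute $i$, and put $w^{(i,j)}=c^{(i)}+u^{(i,j)}$. We keep the three original penalties and add a fourth:

$$\min_{\theta,P,U}\ \frac12\sum_{i,j}\|y^{(i,j)}-X^{(i,j)}w^{(i,j)}\|^2+\lambda_1\|\theta\|_1+\lambda_2\|P\|_{1,2}+\lambda_3\sum_{i,j}\|u^{(i,j)}\|+\sigma\sum_i\Omega_q^{(i)}(U^{(i)}).\tag{P}$$

The *order* $q$ is either $2$ or a positive multiple of $4$. To define $\Omega_q$, fix an attribute and drop its index. Set

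$$\ell=q/2,\qquad L=\lfloor\ell\log_2(4\sqrt d)\rfloor+1,\qquad \omega=\sqrt q\,\big(48L(L+1)^2\big)^{1/q}.$$

Then $1<\omega\le C\sqrt q\,(\log 2d)^{3/q}$ for an absolute constant $C$. In $\mathbb R^{d^\ell\times m}$, form the Minkowski sum

$$\mathcal K=\mathcal K_0+\dots+\mathcal K_L,\qquad \mathcal K_t=\Big\{\Psi:\ \|\Psi\|_{op}^2\le48Lm,\ \ \max_j\|\Psi_j\|\le2^t\Big\}.$$

**Order two.** Let $\Omega_2$ be the support function of $\mathcal K$. Explicitly,

$$\Omega_2(U)=\sum_{t=0}^L\ \min_V\Big\{\sqrt{48Lm}\,\|V\|_*+2^t\sum_j\|u_j-V_j\|\Big\}.\tag{1}$$

The idea is as follows. At scale $t$, the biased users can exhaust the operator norm budget only in a subspace of dimension about $\epsilon4^t/L$. The noise of a typical conforming user is short in that subspace, so the smaller scales can absorb it.

**Higher orders.** We apply the same construction to tensor powers. For $4\mid q$, let $Q$ be the positive definite matrix with

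$$Q^2=I+\frac1m\sum_j\mathbb E\big[g_j^{\otimes\ell}(g_j^{\otimes\ell})^\top\big],\qquad g_j\sim N(0,A_j),$$

and let

$$\mathcal C=\big\{(x,\psi):\ \text{the form }v\mapsto\langle Q\psi,v^{\otimes\ell}\rangle-\langle x,v\rangle^\ell\text{ is a sum of squares}\big\}.$$

For $q=2$, put $Q=I$ and $\mathcal C=\{(x,\psi):x=\psi\}$. In both cases define

$$\mathcal B=\big\{Z\in\mathbb R^{d\times m}:\ \exists\Psi\in\mathcal K\text{ with }(Z_j,\Psi_j)\in\mathcal C\text{ for all }j\big\},\qquad\Omega_q(U)=\max_{Z\in\mathcal B}\langle Z,U\rangle.$$

This agrees with (1) when $q=2$.

**Proposition 1 (Norm and Moment Bound).** *The set $\mathcal C$ is closed and convex, and $\Omega_q$ is a norm. For every $Z\in\mathcal B$ and every unit vector $v$,*

$$\frac1m\sum_j\langle Z_j,v\rangle^q\le\omega^q.\tag{2}$$

### 2.3 Optimization Method

For $q=2$, formula (1) makes (P) a semidefinite program with $O(\log 2d)$ auxiliary matrices per attribute. For higher orders we use the ellipsoid method.

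**Proposition 2 (Tractability).** *Suppose that all Gram matrices are positive definite. Then (P) has a solution, and the fitted weights $\hat w^{(i,j)}$ are unique. For fixed $q$, they can be computed to $b$ bits in time polynomial in $b$ and the input size.*

### 2.4 Theoretical Analysis

**Assumption 1.** For some $\kappa\in(0,1]$, all users satisfy $\kappa I\preceq A^{(i,j)}\preceq I$.

The upper bound fixes the scale of $\sigma$. The lower bound requires at least $d$ labels per user. We assume no incoherence between the three factors.

Our benchmark is the *oracle consensus* $c_0^{(i)}$. It is obtained by solving (P) with the unbiased labels $y_0$ and with $U$ fixed at zero. It therefore has whatever benefit the sparsity penalties on $\theta$ and $P$ provide.

**Theorem 1 (Performance Bound).** *Let Assumption 1 hold, and let $q$ be $2$ or a positive multiple of $4$. Suppose that $\epsilon\le\kappa/40$, $0<\alpha\le1/e$ and*

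$$m\ge(16d)^{q/2}\log(n_ad^{q/2}/\alpha).$$

*Choose $\lambda_1\ge0$, $0\le\lambda_2\le\sigma m/\sqrt d$ and $\lambda_3=32\sigma\omega/\kappa$. With probability at least $1-\alpha-2n_ame^{-4d}$, the following hold for all choices of the biased users and their labels, and for every solution of (P).*

*(a) In each attribute, at most $\epsilon m/3$ conforming users have $\hat u^{(i,j)}\ne0$.*

*(b) The fitted consensus satisfies*

$$\Big(\frac1{n_a}\sum_i\|\hat c^{(i)}-c_0^{(i)}\|^2\Big)^{1/2}\le\frac{112}{\kappa^2}\,\sigma\omega\,\epsilon^{1-1/q}.$$

*(c) If $\lambda_2=0$, then $\|c_0^{(i)}-c_*^{(i)}\|\le4\kappa^{-1}\sigma\sqrt{d/m}$ for every $i$.*

**Remark 1.** For $q=2$, $\lambda_2=0$ and fixed $\kappa$, the root mean square consensus error is
$$O\big(\sigma\sqrt{d/m}+\sigma\sqrt\epsilon\log^{3/2}2d\big).$$
By (a), all but $\epsilon m/3$ conforming users of each attribute receive exactly the fitted consensus. We make no claim about the worst conforming user.

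For the lower bound, take one attribute, $X^{(1,j)}=I_d$ and $\sigma=1$. The data are then

$$Y=c_*\mathbf 1^\top+U_*+\Xi,$$

where $\Xi$ is a standard Gaussian $d\times m$ matrix. A *convex fit* is the matrix $\hat W(Y)$ obtained by minimizing $\frac12\|Y-W\|_F^2+h(\theta,P,U)$. Here $h$ is any convex penalty, independent of $Y$, for which minimizers always exist. A sequence of fits is *tractable* if it can be computed to inverse-polynomial precision in polynomial time.

An estimator has *accuracy* $\rho$ if, for every $c_*\in\mathbb R^d$ and every fixed $U_*$ with at most $\epsilon m$ nonzero columns, with probability at least $0.9$,

$$\max_{\|v\|=1}\ \frac1m\sum_{j:\,(U_*)_j=0}|\langle\hat w_j-c_*,v\rangle|\le\rho.\tag{3}$$

The left side is the prediction error on the worst unit-norm test image, summed over the conforming users and divided by $m$.

**Assumption 2 (Hardness of Non-Gaussian Component Analysis).** Fix an even $q$. Let $\zeta=\zeta_d$ be any sequence of random variables with $|\zeta|\le d^{1/16}$ whose first $q$ moments are those of $N(0,1)$. Consider two laws for $m=\lceil d^{q/2+1/4}\rceil$ samples in $\mathbb R^d$.

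- Under the null, the samples are independent standard Gaussians.
- Under the alternative, a unit vector $v$ is drawn uniformly. Given $v$, the samples are independent. Each is standard Gaussian on $v^\perp$ and has an independent component $(\zeta+g)/\sqrt2$ along $v$, where $g\sim N(0,1)$ is independent of $\zeta$.

No randomized polynomial-time test has both error probabilities at most $1/4$ for all large $d$.

This assumption is unproved. Hardness of this type is supported by statistical query, low-degree and sum-of-squares lower bounds (Diakonikolas, Kane and Stewart 2017; Dudeja and Hsu 2024; Diakonikolas et al. 2024). Appendix A.3 verifies the low-degree bound for these exact parameters.

**Theorem 2 (Limit of Tractable Convex Penalties).** *Fix $q$, equal to $2$ or a positive multiple of $4$, and a rational $a\in(0,1/8)$. Let $m=\lceil d^{q/2+1/4}\rceil$ and $\epsilon=d^{-a}$. There are constants $c_q,C_q>0$ such that:*

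*(a) For all large $d$, (P) with $\lambda_1=\lambda_2=0$ and $\lambda_3=32\omega$ has accuracy $C_q\epsilon^{1-1/q}(\log d)^{3/q}$.*

*(b) Under Assumption 2, no tractable sequence of convex fits has accuracy $c_q\epsilon^{1-1/q}$ for all large $d$.*

*(c) For all large $d$, the estimator of Yang et al., which is (P) without its last term, does not have accuracy $1/3$ for any deterministic choice of $\lambda_1,\lambda_2,\lambda_3\ge0$.*

**Remark 2.** Only (b) uses Assumption 2. Part (c) is a version of the known dimension loss of the group Lasso. We include it so that all methods are compared in the same loss.

## 3 Performance Comparison

The table lists proved bounds on the accuracy (3) in the setting of Theorem 2. In the last row, the filtering estimate of the mean (Diakonikolas et al. 2017) is assigned to every user. Its sample requirement holds because $m$ exceeds $d/\epsilon^2$ by a power of $d$.

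| Method | Accuracy |
|---|---|
| Yang et al., any deterministic tuning | at least $1/3$ |
| Program (P) | $O(\epsilon^{1-1/q}\log^{3/q}d)$ |
| Any tractable convex penalty, under Assumption 2 | not $o(\epsilon^{1-1/q})$ |
| Filtering | $O(\epsilon\sqrt{\log(1/\epsilon)})$ |

The added norm turns an inconsistent estimator into one with polynomially small error. Under Assumption 2, no further change of penalty can close the remaining gap to filtering while keeping both convexity and polynomial time.

## 4 Conclusion

For Gaussian noise, well-conditioned designs and sufficiently many users, penalizing the user biases jointly reduces their effect on the consensus from polynomial to polylogarithmic in the dimension. The estimator remains a single tractable convex program. In the regime of Theorem 2, its dependence on $\epsilon$ is optimal among tractable convex penalties, conditionally on Assumption 2. We leave open whether the logarithms are needed, and what happens when users have fewer than $d$ labels.

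## Appendix

### A.1 Proof of Propositions

The definitions give three facts, for all $x$ and all unit vectors $v$:

$$(x,Q^{-1}x^{\otimes\ell})\in\mathcal C;\qquad (x,\psi)\in\mathcal C\ \Rightarrow\ \langle x,v\rangle^q\le\langle\psi,Qv^{\otimes\ell}\rangle^2;\qquad\|Qv^{\otimes\ell}\|^2\le q^{q/2}.\tag{4}$$

The third uses the normalization $A_j\preceq I$, which we adopt throughout, including in Proposition 1. For $4\mid q$ it follows from $\|Qv^{\otimes\ell}\|^2\le1+(q-1)!!$. Note also that $Q\succeq I$.

**Proof of Proposition 1.** For $q=2$, $\mathcal C$ is a subspace. Let $4\mid q$. The cone of sums of squares is closed. Hence $(x,\psi)\in\mathcal C$ exactly when

$$\mathcal E(\langle x,v\rangle^\ell)\le\mathcal E(\langle Q\psi,v^{\otimes\ell}\rangle)$$

for every linear functional $\mathcal E$ on forms of degree $\ell$ in $v$ that is nonnegative on squares. The right side is linear in $\psi$. The left side is convex in $x$, because its second derivative in direction $z$ is

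$$\ell(\ell-1)\,\mathcal E\big((\langle x,v\rangle^{\ell/2-1}\langle z,v\rangle)^2\big)\ge0.$$

So $\mathcal C$ is closed and convex.

Every $\Psi\in\mathcal K$ has $\|\Psi\|_{op}^2\le48L(L+1)^2m$. With (4), this gives (2). Thus $\mathcal B$ is the projection of a compact convex set. It is symmetric, since $\mathcal K$ is symmetric and, for $4\mid q$, $\mathcal C$ is invariant under $x\mapsto-x$. It contains every matrix whose columns have norm at most one, since the lift in (4) then lies in $\mathcal K_0$. Its support function is therefore a norm. ∎

**Proof of Proposition 2.** A bound on the objective bounds $U$ and all $w^{(i,j)}$, hence all $c^{(i)}$. With the $c^{(i)}$ fixed, clip each coordinate of $\theta$ to the interval spanned by zero and the corresponding coordinates of the $c^{(i)}$. This does not increase the objective. So we may minimize over a ball whose radius has polynomial bit length, and a solution exists. The loss is strongly convex in the fitted weights. They are therefore unique, and a small objective gap gives a small error in them.

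It remains to evaluate $\Omega_q$. For $q=2$, use (1). For $4\mid q$, we maximize a linear function over the convex body of pairs $(Z,\Psi)$ that defines $\mathcal B$. Weak membership in this body is a semidefinite problem of polynomial size.

Let $\phi$ be the vectorized identity matrix of order $d^{\ell/2}$. Every tensor within distance one of $\phi$ represents a sum of squares. The body therefore contains a ball around the point with columns $(0,sQ^{-1}\phi)$, where $s=1/(2\|\phi\|)$, and the radius has polynomial bit length. The ellipsoid method with a membership oracle (Grötschel, Lovász and Schrijver 1988, Section 4.3) now evaluates $\Omega_q$, and then minimizes (P), in polynomial time. ∎

### A.2 Proof of the Main Results

We begin with four lemmas. By scaling, we take $\sigma=1$. We use the standard fact that if one convex set meets the interior of another, the normal cone of their intersection is the sum of their normal cones.

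**Lemma 1.** *Let $\Gamma\in\mathbb R^{d^\ell\times m}$ satisfy $\|\Gamma\|_{op}^2\le3m$ and $\max_j\|\Gamma_j\|<2^L$. Let $\Psi$ maximize $\langle\Lambda,\cdot\rangle$ over $\mathcal K$, and let $S=\{j:\Lambda_j\ne0\}$. Then*

$$\#\{j\in S:\ \langle\Lambda_j,\Gamma_j\rangle\ge\langle\Lambda_j,\Psi_j\rangle\}\le|S|/4.$$

*Proof.* Write $\Psi=\sum_t\Psi^t$, where each $\Psi^t$ maximizes $\langle\Lambda,\cdot\rangle$ over $\mathcal K_t$. The normal cones of the two constraints in $\mathcal K_t$ give

$$\Lambda_j=(M_t+\beta_{tj}I)\Psi_j^t.\tag{5}$$

Here $\beta_{tj}\ge0$ vanishes unless $\|\Psi^t_j\|=2^t$. The matrix $M_t$ is positive semidefinite, and its range $F_t$ lies in the kernel of $48LmI-\Psi^t\Psi^{t\top}$.

If $j\notin S$, taking the inner product of (5) with $\Psi_j^t$ shows that $\Psi_j^t\perp F_t$. Hence

$$48Lm\dim F_t=\sum_j\|\Pi_{F_t}\Psi^t_j\|^2\le4^t|S|.\tag{6}$$

In particular, $F_0=\{0\}$. Equation (5) also gives $\operatorname{dist}(\Lambda_j,F_t)\le\beta_{tj}\|\Psi_j^t\|$, so

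$$\langle\Lambda_j,\Psi_j^t\rangle\ge\beta_{tj}\|\Psi_j^t\|^2\ge2^t\operatorname{dist}(\Lambda_j,F_t).\tag{7}$$

Let $V_t=F_0+\dots+F_t$ for $t\le L$, and let $V_{L+1}$ be the whole space. Put $H_t=V_{t+1}\cap V_t^\perp$. The subspaces $H_0,\dots,H_L$ form an orthogonal decomposition of the whole space, and $H_t\perp F_t$. Summing (7) gives

$$\langle\Lambda_j,\Psi_j\rangle\ge\sum_{t=0}^L2^t\|\Pi_{H_t}\Lambda_j\|.$$

On the other hand, $\langle\Lambda_j,\Gamma_j\rangle\le\sum_t\|\Pi_{H_t}\Gamma_j\|\,\|\Pi_{H_t}\Lambda_j\|$. So every index counted in the lemma has $\|\Pi_{H_t}\Gamma_j\|\ge2^t$ for some $t$.

The case $t=L$ is excluded by hypothesis. For $t<L$ we have $\dim H_t\le\dim F_{t+1}$, and (6) yields

$$\sum_j\|\Pi_{H_t}\Gamma_j\|^2\le3m\dim F_{t+1}\le\frac{4^t|S|}{4L}.$$

Each of these $L$ scales therefore contributes at most $|S|/(4L)$ indices. ∎

For a fixed attribute, write $\xi_j=X_j^\top\delta_j\sim N(0,A_j)$ and $\Gamma_j=Q^{-1}\xi_j^{\otimes\ell}$.

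**Lemma 2.** *Under the conditions of Theorem 1, with the probability stated there, the following hold for every attribute. The matrix $\Gamma$ satisfies the hypotheses of Lemma 1, the vectors $\xi_j$ satisfy (2) in place of the $Z_j$, and $\|m^{-1}\sum_j\xi_j\|\le4\sqrt{d/m}$.*

*Proof.* A centered Gaussian vector with covariance at most $I_d$ has norm above $4\sqrt d$ with probability at most $e^{-4d}$. Apply this to each $\xi_j$ and to $m^{-1/2}\sum_j\xi_j$. Outside an event of probability $2n_ame^{-4d}$, the last claim holds and $\|\Gamma_j\|\le(4\sqrt d)^\ell<2^L$.

We use the matrix Chernoff bound (Tropp 2012) in the following form. If $T_j$ are independent positive semidefinite $N\times N$ matrices with $\|T_j\|_{op}\le b$ and $\sum_j\mathbb ET_j\preceq\mu I$, then

$$\mathbb P\Big(\big\|\textstyle\sum_jT_j\big\|_{op}>3\mu\Big)\le Ne^{-\mu/b}.$$

Take $T_j=\Gamma_j\Gamma_j^\top\mathbf 1\{\|\xi_j\|\le4\sqrt d\}$, $b=(16d)^\ell$ and $\mu=m$. The last choice is valid by the definition of $Q$. Then $\|\Gamma\|_{op}^2\le3m$ for all attributes, except with further probability $\alpha$. Finally, (4) gives $m^{-1}\sum_j\langle\xi_j,v\rangle^q\le3q^{q/2}\le\omega^q$. ∎

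Continue with one attribute, and let $O$ be its set of biased users. For a fixed consensus $c$, let $U(c)$ be the unique minimizer of (P) over the biases of this attribute. Define the scores

$$R_j(c)=X_j^\top\big(y_j-X_j(c+u_j(c))\big).$$

Optimality in $U$ gives

$$R_j(c)=Z_j+b_j,\qquad Z\in\mathcal B,\quad\langle Z,U\rangle=\Omega_q(U),\quad\|b_j\|\le\lambda_3,\quad\langle b_j,u_j\rangle=\lambda_3\|u_j\|.\tag{8}$$

**Lemma 3.** *On the event of Lemma 2, if $\|c-c_*\|\le\lambda_3/2$, then at most $|O|/3$ conforming users have $u_j(c)\ne0$.*

*Proof.* Let $\Psi\in\mathcal K$ witness $Z\in\mathcal B$ in (8). The pair $(Z,\Psi)$ maximizes $\langle U,Z\rangle$ over the intersection of $\mathcal C^m$ with $\mathbb R^{d\times m}\times\mathcal K$. The origin lies in the first set and in the interior of the second. So there is a matrix $\Lambda$ such that $\Psi$ maximizes $\langle\Lambda,\cdot\rangle$ over $\mathcal K$, and

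$$\langle u_j,x-Z_j\rangle\le\langle\Lambda_j,\psi-\Psi_j\rangle\qquad\text{for all }j\text{ and all }(x,\psi)\in\mathcal C.$$

For a conforming user, (8) gives $\xi_j-Z_j=b_j+A_j(c-c_*)+A_ju_j$. Taking $(x,\psi)=(\xi_j,\Gamma_j)$, we obtain

$$\frac{\lambda_3}2\|u_j\|\le\langle u_j,\xi_j-Z_j\rangle\le\langle\Lambda_j,\Gamma_j-\Psi_j\rangle.\tag{9}$$

Let $S=\{j:\Lambda_j\neq0\}$. By (9), every conforming user in $S$ is counted in Lemma 1. Hence $|S\setminus O|\le|S|/4$, which implies $|S\setminus O|\le|O|/3$. For a conforming user outside $S$, (9) forces $u_j=0$. ∎

The next lemma is in the setting of Theorem 2. Its use of a very large signal is inspired by Bellec (2018).

**Lemma 4.** *If a convex fit has accuracy $\rho$, then for every matrix $Y$, every set $I$ of at least $(1-\epsilon)m$ users and every unit vector $v$,*

$$\frac1m\sum_{j\in I}\langle Y_j-\hat w_j(Y),v\rangle\le\rho.$$

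*Proof.* For $B>0$, consider the weights $W_*=Bv\mathbf 1_I^\top$. They have consensus $Bv$, and the biased users are those outside $I$. The following three events have probabilities at least $0.9$, $0.75$ and $0.5$:

$$\text{(3) holds},\qquad\|\Xi\|_F^2\le4md,\qquad\sum_{j\in I}\langle\Xi_j,v\rangle\le0.$$

So some realization $\Xi$ satisfies all three. Put $Y'=W_*+\Xi$, $R=Y-\hat W(Y)$ and $R'=Y'-\hat W(Y')$.

Adding the optimality inequalities of the two convex problems gives $\langle R'-R,\hat W(Y')-\hat W(Y)\rangle\ge0$. It follows that

$$\langle R'-R,W_*\rangle\ge\|R'-R\|_F^2-\langle R'-R,\Xi-Y\rangle\ge-\tfrac14\|\Xi-Y\|_F^2.$$

For $j\in I$ we have $R_j'=\Xi_j-(\hat w_j(Y')-Bv)$. Thus $\sum_{j\in I}\langle R_j',v\rangle\le m\rho$, and

$$\sum_{j\in I}\langle R_j,v\rangle\le m\rho+\frac{(2\sqrt{md}+\|Y\|_F)^2}{4B}.$$

Let $B\to\infty$. ∎

**Proof of Theorem 1.** Work on the event of Lemma 2. For each attribute, define the oracle scores $G_j$ and a map $\Phi$ by

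$$G_j=\xi_j-A_j(c_0-c_*),\qquad\Phi(\Delta)=\frac1m\sum_j\big(G_j-R_j(c_0+\Delta)\big).$$

Write $\hat\Delta=\hat c-c_0$.

*Step 1: optimality in $\theta$ and $P$.* Every entry of a subgradient of $\lambda_2\|P\|_{1,2}$ has absolute value at most $\lambda_2$. So $m^{-1}\sum_jG_j$ and $m^{-1}\sum_jR_j(\hat c)$ both have norm at most $\lambda_2\sqrt d/m\le1$. Since $m\ge16d$, we get

$$\|\Phi(\hat\Delta)\|\le2,\qquad\kappa\|c_0-c_*\|\le4\sqrt{d/m}+\lambda_2\sqrt d/m\le2.\tag{10}$$

This proves (c) and shows that $\|c_0-c_*\|\le\lambda_3/4$. Monotonicity of the subdifferential of $\lambda_1\|\theta\|_1+\lambda_2\|P\|_{1,2}$, applied to the solution and the oracle, gives

$$\sum_i\langle\Phi^{(i)}(\hat\Delta^{(i)}),\hat\Delta^{(i)}\rangle\le0.\tag{11}$$

*Step 2: a local bound.* Let $\|\Delta\|\le\lambda_3/4$. Then Lemma 3 applies at $c=c_0+\Delta$, so the set $J=O\cup\{j:u_j\ne0\}$ has at most $4\epsilon m/3$ elements.

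For $j\notin J$ we have $G_j-R_j=A_j\Delta$. For $j\in J$ we use

$$G_j-R_j=\xi_j-Z_j-A_j(c_0-c_*)-b_j.$$

Bound the first two terms by Hölder's inequality and (2). The last two have total norm at most $5\lambda_3/4$. This gives

$$\Big\|\frac1m\sum_{j\in J}(G_j-R_j)\Big\|\le\eta:=\frac83\,\omega\epsilon^{1-1/q}+\frac53\,\lambda_3\epsilon.\tag{12}$$

Since $m^{-1}\sum_{j\notin J}A_j\succeq(\kappa/2)I$, we conclude that

$$\langle\Phi(\Delta),\Delta\rangle\ge\frac\kappa2\|\Delta\|^2-\eta\|\Delta\|.\tag{13}$$

The conditions $\lambda_3=32\omega/\kappa$ and $\epsilon\le\kappa/40$ imply both $\eta\le2\omega$ and $\eta\le56\,\omega\epsilon^{1-1/q}/\kappa$.

*Step 3: localization.* The map $\Phi$ is monotone. Indeed, take two consensus values $c,c'$, and use primes for the quantities at $c'$. Then $R_j-R_j'=-A_j(w_j-w_j')$, and $\langle R-R',U-U'\rangle\ge0$ by convexity of the penalty. Therefore

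$$\sum_j\langle R_j-R'_j,c-c'\rangle=\sum_j\langle R_j-R'_j,w_j-w'_j\rangle-\langle R-R',U-U'\rangle\le0.$$

On the sphere $\|\Delta\|=\lambda_3/4$, (13) gives $\langle\Phi(\Delta),\Delta/\|\Delta\|\rangle\ge4\omega-\eta>2$. By monotonicity along rays, the same holds outside that sphere. So (10) forces $\|\hat\Delta\|\le\lambda_3/4$ for every attribute. Lemma 3 now proves (a).

Finally, (11) and (13) give $\frac\kappa2\sum_i\|\hat\Delta^{(i)}\|^2\le\eta\sum_i\|\hat\Delta^{(i)}\|$. By the Cauchy–Schwarz inequality, the root mean square of the $\|\hat\Delta^{(i)}\|$ is at most $2\eta/\kappa$. This proves (b). ∎

**Proof of Theorem 2.**

*(a)* Apply Theorem 1 with $\kappa=1$ and $\alpha=0.05$. Its conditions hold for large $d$. Take $J$ as in Step 2, at $c=\hat c$. Users outside $J$ have $\hat w_j=\hat c$, and conforming users in $J$ have $\hat w_j-c_*=\xi_j-Z_j-b_j$. The Hölder estimate behind (12) bounds the left side of (3) by

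$$\|\hat c-c_*\|+\eta\le4\sqrt{d/m}+3\eta.$$

Since $\sqrt{d/m}\le d^{-1/8}\le\epsilon$, the claim follows.

*(b)* We first construct $\zeta$. Gauss–Hermite quadrature gives a law with positive weights on $q+1$ fixed nodes whose moments of orders $0,\dots,q$ are Gaussian. Let $r=s\epsilon^{-1/q}$ for a constant $s\in(0,1]$, and add an atom of mass $2\epsilon$ at $-r$. This changes each of these moments by at most $2\max(\epsilon,s^q)$.

The Vandermonde matrix of the nodes is invertible, so we can restore the moments by adjusting the original weights. These stay positive if $s$ is small enough in terms of $q$ and $d$ is large. Let $\zeta$ have the resulting law. Since $r\le d^{a/q}$, we have $|\zeta|\le d^{1/16}$ for large $d$.

Suppose that a tractable convex fit has accuracy $\rho=\epsilon r/20$ for all large $d$. Given samples $Y$, consider the statistic

$$T(Y)=\max_{\|v\|=1}\frac1m\sum_j|\langle\hat w_j(Y),v\rangle|=\frac1m\max_{z\in\{\pm1\}^m}\|\hat W(Y)z\|.$$

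Under the null, $T\le\rho$ with probability at least $0.9$.

Under the alternative, write $\langle Y_j,v\rangle=(\zeta_j+g_j)/\sqrt2$. With probability $1-o(1)$, at least $k=\lfloor\epsilon m\rfloor$ samples have $\zeta_j=-r$. Let $I$ be the complement of the first $k$ of them. Then

$$\sum_{j\in I}\langle Y_j,v\rangle=\frac1{\sqrt2}\Big(kr+\sum_{j=1}^m\zeta_j+\sum_{j\in I}g_j\Big).$$

The last two sums are $O(\sqrt m)$ in probability, and $\epsilon r\sqrt m\to\infty$. So the left side is at least $\epsilon mr/2=10m\rho$ with probability $1-o(1)$. Lemma 4 then gives $T\ge9\rho$.

Semidefinite programming approximates the maximum of a positive semidefinite quadratic form over $\{\pm1\}^m$ within a factor $\pi/2$ (Nesterov 1998). We can therefore distinguish $T\le\rho$ from $T\ge9\rho$ in polynomial time. Rounding $Y$ is harmless, since the optimality inequality in Lemma 4 shows that $\hat W$ is $1$-Lipschitz. This contradicts Assumption 2 and proves (b) with $c_q=s/20$.

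*(c)* Suppose first that $\lambda_3\ge\sqrt d/4$. Fix a unit vector $v$ and let $k=\lfloor\epsilon m\rfloor$. Let $Y$ have $k$ columns equal to $\sqrt d\,v/4$, another $k$ equal to $-\sqrt d\,v/4$, and the rest zero. The columns sum to zero and have norm at most $\lambda_3$, so $\hat W(Y)=0$. Apply Lemma 4 with $I$ omitting the negative columns. It gives $\rho\ge k\sqrt d/(4m)$, which tends to infinity.

Suppose instead that $\lambda_3<\sqrt d/4$, and take $Y=\Xi$. Every residual column has norm at most $\lambda_3$. So, with probability $1-o(1)$, all users have $\|\hat w_j\|\ge\sqrt d/2$. For a uniform unit vector $v$ we have $\mathbb E|\langle w,v\rangle|\ge\sqrt{2/(\pi d)}\,\|w\|$. The left side of (3) is therefore at least $1/\sqrt{2\pi}>1/3$. ∎

### A.3 The Low-Degree Bound for Assumption 2

This standard calculation is evidence for Assumption 2 and is not used in the proofs above.

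Let $h_l$ be the normalized Hermite polynomials, and put

$$\mu_l=\mathbb E\,h_l\big((\zeta+g)/\sqrt2\big)=2^{-l/2}\,\mathbb E\,h_l(\zeta).$$

Then $\mu_1=\dots=\mu_q=0$. For $l>q$, the bounds $|h_l(x)|\le e^{l/2}(1+|x|)^l$ and $|\zeta|\le d^{1/16}$, together with $\mathbb E\zeta^q=(q-1)!!$, give $\mu_l^2\le C^ld^{(l-q)/8}$. Here and below, $C$ denotes constants that depend only on $q$. Hence

$$m\mu_l^2\le C^ld^{\,l/2-l/(8q+8)}.$$

For independent uniform unit vectors $v,v'$, the degree-$s$ Hermite component of the likelihood ratio has squared norm

$$\mathbb E\langle v,v'\rangle^s\sum_{l_1+\dots+l_m=s}\ \prod_j\mu_{l_j}^2\ \le\ \big(C\sqrt s\,d^{-1/(8q+8)}\big)^s.$$

The inequality uses $\mathbb E\langle v,v'\rangle^s\le(s/d)^{s/2}$, the fact that $s$ has at most $2^s$ compositions, and at most $m$ positions for each part. Summing over $s\ge1$ shows that the projection of the likelihood ratio onto polynomials of degree $o(d^{1/(4q+4)})$ has norm $1+o(1)$.
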